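# RANK IS EASIER TO MAINTAIN THAN COVARIANCE: THE MINIMAX SELECTION MARGIN UNDER DRIFT

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation that adapts its dimension under drift must repeatedly decide which covariance eigenvalues exceed a threshold. Existing guarantees require the distance to that threshold to dominate the error in the whole covariance, which grows with the effective rank $d$. We show that a much smaller distance suffices. Suppose each of $N$ blocks contains $n$ Gaussian observations, the covariance drifts by at most $\rho$ per block, and at most $\kappa$ eigenvalues lie in an explicit band around the threshold. For slow drift and failure probability $\delta$, the minimax margin relative to the threshold is of order
$$\Big(\frac{(\kappa+\log(N/\delta))\,\rho}{n}\Big)^{1/3},$$
with $\rho$ also measured relative to the threshold. The margin does not depend on $d$. Our main theorem attains it from any initial state, without intermediate eigengaps or guard intervals. It excludes erroneous rank changes at every margin, and it controls orientation even when the eigengap is smaller than the covariance error. Lower bounds establish the margin up to absolute constants and, when the spectral bound is comparable to the threshold, the band width up to one logarithm.

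## 1 Introduction

How close can an eigenvalue come to the selection boundary before a learner loses the correct dimension of a drifting representation? The adaptive low-rank representation dynamics (ALRD) of Anonymous (2027) give a sufficient condition. Their main result, Theorem 4.2 of that paper, maintains rank and orientation together when every eigenvalue is farther from the boundary than the covariance error of one block. It also assumes a constant optimal rank, a warm start, and eigengaps at all intermediate ranks. We call it the ALRD theorem.

Averaging over a window of blocks lowers the covariance error to order $(d\rho/n)^{1/3}$. Thresholding that estimate still charges every rank decision for all $d$ effective directions, although only the few modes near the boundary are in doubt.

We remove this charge. The rank is determined by a small Schur complement, which we expand in a series around a pilot estimate. Each factor in the series is estimated at several time scales. Retaining only certain combinations of scales lets long windows control the high-dimensional noise while short windows control the drift.

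Our contributions are:

- We prove a global maintenance theorem whose margin depends on the number of modes near the boundary. It allows a changing optimal rank, simultaneous crossings, and one observation per block.
- We bound orientation error so that a small eigengap amplifies only this smaller error.
- We prove a matching lower bound and identify a transition. For a fixed band, the minimax margin is independent of $d$ until $d$ is within logarithmic factors of $n/\rho$, and it is of constant order beyond $n/\rho$.

The table compares steady-state guarantees under slow drift at unit spectral scale. Here $t=\log(2N/\delta)$, $\omega$ is the eigengap at the optimal rank $r$, and $g$ is the band width.

| Guarantee | Sufficient margin | Orientation bound divided by $\sqrt r$ |
|---|---|---|
| ALRD theorem | $\sqrt{(d+t)/n}$ or more | $\sqrt{(d+t)/n}\,/\,\omega$ or more |
| Optimally windowed covariance | $\varepsilon=((d+t)\rho/n)^{1/3}$ | $\varepsilon/\omega$ |
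| This paper | $\zeta=((\kappa+t)\rho/n)^{1/3}$ | $\varepsilon/\max\{g,\omega\}+\zeta/\omega$ |

For example, take $n=1$ and $d=\rho^{-0.9}$, with $\kappa$ and $g$ fixed. Up to logarithms, the margin improves from $\rho^{1/30}$ to $\rho^{1/3}$.

**Related work.** The closest result under drift is by Bienstock et al. (2022). For a spiked model of known rank, they prove the windowed covariance and subspace rates in the second row, up to logarithms, and a minimax lower bound for the subspace. In their model the entire noise spectrum borders the gap. Luo et al. (2026) bound dynamic regret at fixed rank, and Khosravi & Huo (2026) recover rank by thresholding at the level of a matrix estimation error. Static rank detection is studied by Perry & Wolfe (2010) and Cai et al. (2015). Our lower bound uses the mixture calculation of the latter.

Two ideas in our estimator have clear precedents. Expanding around a pilot and estimating each factor on an independent fold follows Koltchinskii & Li (2023), who treat identically distributed data. Truncating products of multiscale increments comes from sparse grids (Smolyak, 1963), multi-index Monte Carlo (Haji-Ali et al., 2016), and higher-order influence functions (Robins et al., 2017). To our knowledge, their use over temporal windows for rank maintenance, and the resulting minimax law, are new.

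## 2 A rank-priced channel under drift

In the ALRD channel, with encoder noise $s>0$ and information weight $\beta\ge0$, a mode of variance $\lambda$ has benefit
$$b(\lambda)=\frac{\lambda^2}{\lambda+s}+\frac\beta2\log(1+\lambda/s).$$
At rank price $\gamma>0$, the smallest optimal representation retains exactly the eigenvectors with $b(\lambda)>\gamma$ (Anonymous, 2027, Theorem 3.1). Since $b$ is strictly increasing, the selection boundary is $\lambda_c=b^{-1}(\gamma)$.

Block $k\in\{1,\dots,N\}$ contains $n\ge1$ observations from $\mathcal N(0,\Sigma_k)$ in $\mathbb R^p$. All observations are independent. Writing $\|\cdot\|$ for the operator norm, we assume that the deterministic path satisfies
$$\|\Sigma_k\|\le\Lambda,\qquad \operatorname{tr}\Sigma_k\le d\Lambda,\qquad \|\Sigma_{k+1}-\Sigma_k\|\le\rho, \tag{1}$$
with known $\Lambda\ge\lambda_c$, $d\ge1$ and $\rho\ge0$. Unknown $\rho$ is treated after the main theorem. For the eigenvalues $\lambda_1(k)\ge\dots\ge\lambda_p(k)$, put
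$$r_k^*=\#\{i:\lambda_i(k)>\lambda_c\},\qquad m_k=\min_i|\lambda_i(k)-\lambda_c|.$$
Let $P_k^*$ be the leading projector of rank $r_k^*$. When $0<r_k^*<p$, let $\omega_k=\lambda_{r_k^*}(k)-\lambda_{r_k^*+1}(k)$. We use the chordal distance $\operatorname{dist}(P,P')=2^{-1/2}\|P-P'\|_F$.

**Usable history.** Fix $\delta\in(0,1/4]$ and set $t=\log(2N/\delta)$ and $\bar v=\Lambda^2(d+t)$. Define
$$(H_k,\nu)=\begin{cases}(nk,\ \rho/n),&\rho\le\sqrt{\bar v/n},\\ (n,\ 0),&\text{otherwise.}\end{cases}$$
The second case uses only the current block. At block $k$, list the observations from newest to oldest as $X_1,X_2,\dots$, with covariances $\Gamma_1,\Gamma_2,\dots$. In both cases,
$$\|\Gamma_i-\Sigma_k\|\le\nu i\qquad(i\le H_k). \tag{2}$$
A statistic with variance parameter $v$ balances sampling and drift at the accuracy
$$\mu_k(v)=\max\big\{\sqrt{v/H_k},\ (v\nu)^{1/3}\big\}. \tag{3}$$
For the whole covariance this is $\varepsilon_k=\mu_k(\bar v)\le\sqrt{\bar v/n}$. We call block $k$ *active* if $\varepsilon_k\le\Lambda/2$.

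## 3 What a rank decision needs

Fix a block and drop its index. Let $\widetilde\Sigma$ be a pilot estimate with eigenpairs $(\widetilde\lambda_i,\widetilde u_i)$, and let $g>0$. Let $U$ have as columns the $\widehat\kappa$ eigenvectors with $|\widetilde\lambda_i-\lambda_c|\le g$. With $E=\Sigma-\widetilde\Sigma$, define
$$G=\sum_{|\widetilde\lambda_i-\lambda_c|>g}\frac{\widetilde u_i\widetilde u_i^\top}{\lambda_c-\widetilde\lambda_i},\qquad T_j=U^\top E(GE)^{j-1}U,\qquad T=\sum_{j\ge1}T_j. \tag{4}$$
The $\widehat\kappa\times\widehat\kappa$ matrix $T$ records the effect of the pilot error on the modes in doubt.

**Theorem 3.1 (Reduction to the boundary band).** *Suppose $\|E\|\le\bar\varepsilon\le g/20$. Let $\widehat T$ be symmetric with $\|\widehat T-T\|\le h$. Then the ordered eigenvalues of $\check\Sigma=\widetilde\Sigma+U\widehat TU^\top$ satisfy*
$$|\check\lambda_i-\lambda_i|\le h+\tfrac12|\lambda_i-\lambda_c|\qquad(1\le i\le p). \tag{5}$$
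*If $0<r^*<p$, every leading rank-$r^*$ projector $\check P$ of $\check\Sigma$ satisfies*
$$\operatorname{dist}(\check P,P^*)\le\sqrt{r^*}\Big(\frac{7\bar\varepsilon}{\max\{g,\omega\}}+\frac{4h}{\omega}\Big). \tag{6}$$

The second term in (5) cannot carry an eigenvalue across $\lambda_c$. Rank resolution is therefore governed by $h$, even when the pilot error is much larger. No eigengap is required at the edges of the band.

## 4 How the boundary band is estimated

Choose deterministic band widths
$$g_k\ge C_g\,\mathcal L\,\varepsilon_k,\qquad \mathcal L=2+\log(d\Lambda/\lambda_c), \tag{7}$$
and put $\sigma_k=\min\{\Lambda,\lambda_c+2g_k\}$. The absolute constants $C_g$ and $C_h$ used in this section are specified in Appendix A.3.

At an active block, set $W=\bar v/\varepsilon^2$. The pilot $\widetilde\Sigma$ is the average of $X_iX_i^\top$ over odd $i\le W$. It determines $U$, $G$, $\widehat\kappa$ and
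$$v=\min\{\bar v,\sigma^2(\widehat\kappa+t)\},\quad z=\mu(v),\quad w=\frac v{z^2},\quad L=\Big\lfloor\log_4\frac Ww\Big\rfloor,\quad J=\Big\lceil\log_4\frac\varepsilon z\Big\rceil. \tag{8}$$
Here $z$ is the target accuracy, $L$ is the finest time scale, and $J$ is the order of the expansion.

For each order $1\le j\le J$, divide the even indices into $j$ folds. Fold $a\in\{1,\dots,j\}$ consists of the indices $i\equiv2a\pmod{2j}$. Let $S_{a,\ell}$ be the average of $X_iX_i^\top$ over the indices $i\le4^{-\ell}W$ in fold $a$. Suppressing the dependence on $j$, define
$$D_{a,0}=S_{a,0}-\widetilde\Sigma,\qquad D_{a,\ell}=S_{a,\ell}-S_{a,\ell-1}\quad(1\le\ell\le L).$$
Our estimate of $T$ is
$$\widehat T_j=\sum_{\substack{\ell_1,\dots,\ell_j\ge0\\ \ell_1+\dots+\ell_j\le L}}U^\top D_{1,\ell_1}GD_{2,\ell_2}\cdots GD_{j,\ell_j}U,\qquad \widehat T=\frac12\sum_{j=1}^J\big(\widehat T_j+\widehat T_j^\top\big). \tag{9}$$

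**Algorithm 1 (Multiscale rank maintenance).** Start from any $(r_0,P_0)$. At an inactive block, hold the state. At an active block:

1. Form $\check\Sigma=\widetilde\Sigma+U\widehat TU^\top$ and set $h=C_hz$.
2. While $r<p$ and $\check\lambda_{r+1}>\lambda_c+h$, accept a birth, $r\leftarrow r+1$.
3. While $r>0$ and $\check\lambda_r<\lambda_c-h$, accept a death, $r\leftarrow r-1$.
4. Output $r_k=r$ and a leading rank-$r$ projector $P_k$ of $\check\Sigma$.

The algorithm stores $W$ observations. Recursion over the partial sums of $(\ell_1,\dots,\ell_j)$ evaluates $\widehat T_j$ with $O(j(L+1)^2)$ products against $p\times\widehat\kappa$ matrices.

### 4.1 Balancing noise and drift across scales

An increment at level $\ell$ has mean of order at most $4^{-\ell}\varepsilon$ and noise of order $2^\ell\varepsilon$. For a product, both therefore depend on the sum of the levels. Products whose levels sum to more than $L$ have small mean and can be omitted. In each retained product, one noisy factor is seen through two matrices of rank at most $\widehat\kappa$, which replaces $\bar v$ by $v$. The logarithm in (7) pays for the number of products.

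**Proposition 4.1 (Multiscale accuracy).** *There is an absolute constant $C_1$ such that, at each active block, with probability at least $1-2e^{-t}$,*
$$\|\Sigma-\widetilde\Sigma\|\le C_1\varepsilon\le g/20\qquad\text{and}\qquad\|\widehat T-T\|\le C_hz.$$

### 4.2 From band accuracy to maintenance

Define the number of modes near the boundary and the resulting resolution by
$$\kappa_k=\#\{i:|\lambda_i(k)-\lambda_c|<2g_k\},\qquad \zeta_k=\min\big\{\varepsilon_k,\ \mu_k\big(\sigma_k^2(\kappa_k+t)\big)\big\}. \tag{10}$$
The algorithm does not need to know $\kappa_k$.

**Theorem 4.2 (Global maintenance at the band resolution).** *There is an absolute constant $C$ such that, for every path satisfying (1) and every initial state, Algorithm 1 has the following properties with probability at least $1-\delta$.*

1. *Every accepted jump moves one rank toward the current $r_k^*$, whatever the margin. The total number of jumps is at most*
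$$|r_0-r_1^*|+\sum_{k<N}|r_{k+1}^*-r_k^*|.$$
2. *At every active block,*
$$\#\{i:\lambda_i(k)>\lambda_c+C\zeta_k\}\le r_k\le\#\{i:\lambda_i(k)\ge\lambda_c-C\zeta_k\}.$$
*In particular, $r_k=r_k^*$ whenever $m_k>C\zeta_k$.*
3. *At every active block with $0<r_k=r_k^*<p$,*
$$\operatorname{dist}(P_k,P_k^*)\le C\sqrt{r_k^*}\Big(\frac{\varepsilon_k}{\max\{g_k,\omega_k\}}+\frac{\zeta_k}{\omega_k}\Big).$$

*When $r_k=r_k^*\in\{0,p\}$, the orientation error is zero.*

**Passing between rank strata.** The corrected covariance does not depend on the current state, so orientation error cannot feed back into a rank decision. Proposition 4.1 supplies the hypotheses of Theorem 3.1 at each active block. Equation (5) then controls the jumps, and (6) controls the orientation. Appendix A contains the proofs.

**Comparison with the ALRD theorem.** Take $d$ to be the effective rank used there, and let $\epsilon$ be either of its covariance radii. Then
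$$\zeta_k\le\varepsilon_k\le\sqrt{\bar v/n}\lesssim\epsilon.$$
The ALRD margin condition implies $\epsilon<m_k\le\Lambda$. In the notation of that paper, its curvature formula gives $\underline k_r\le\omega_k(4M+\beta)/s\le\omega_kC_E/\sqrt r$. Its maintenance radius is thus at least $4\sqrt r\,\epsilon/\omega_k$. Up to absolute constants, our requirements are no stronger and our radius is no larger.

**Unknown drift.** Exact rank recovery does not require knowledge of $\rho$. Appendix A.4 combines a geometric grid of trial speeds. For $\rho\le\sqrt{\bar v/n}$, the cost is a constant factor in $\mu_k$ and an additive $O(1+\log\log(3nN\Lambda/\lambda_c))$ in $t$.

## 5 Crossings and the limit of resolution

Conclusions 1 and 2 apply while the optimal rank changes, so they immediately bound the delay at a crossing.

**Corollary 5.1 (Crossing delay).** *Work on the event of Theorem 4.2. Suppose that the blocks $k_0\le k\le k_1$ are active, with $\zeta_k\le\zeta$ and $\lambda_i(k)\ge\lambda_c+\alpha(k-k_0)$ for some $\alpha>0$. Then $r_k\ge i$ whenever $k_0+C\zeta/\alpha<k\le k_1$. Mode $i$ is never born while $\lambda_i(k)\le\lambda_c$. Other modes may cross at the same time.*

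We now show that the resolution is optimal. Let $\mathcal C(\kappa,g)$ contain the paths satisfying (1) that have at most $\kappa$ eigenvalues in $(\lambda_c-2g,\lambda_c+2g)$ at every block. A rule *resolves margin $m$* if, on every such path, with probability at least $1-\delta$ it outputs $r_k^*$ at all $k>N/2$ with $m_k\ge m$. Let $m^*(\kappa,g)$ be the infimum of the margins that some rule resolves. Put
$$\bar m_j=\big(\lambda_c^2(j+t)\rho/n\big)^{1/3},\qquad \varepsilon_\infty=(\bar v\rho/n)^{1/3}.$$

**Theorem 5.2 (Minimax margin).** *Let $1\le\kappa\le d\le p$ be integers. Suppose $\Lambda\ge2\lambda_c$, $0<\rho\le\lambda_c\sqrt{(\kappa+t)/n}$ and $N\ge(16\varepsilon_\infty/\rho)^2$. There is an absolute constant $C$ for which the following hold.*

1. *If $C_g\mathcal L\varepsilon_\infty\le g\le\lambda_c/2$, then*
$$\bar m_\kappa/12\le m^*(\kappa,g)\le C\bar m_\kappa.$$
2. *If $g\le\min\{\bar m_d,\lambda_c\}/24$, then*
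$$\min\{\bar m_d,\lambda_c\}/12\le m^*(\kappa,g)\le C\min\{\varepsilon_\infty,\Lambda\}.$$

*The lower bounds hold even for rules that see the entire stream.*

To see the transition, set $\lambda_c=1$, $\Lambda=2$, $g=1/24$ and $\kappa=1$. Under the hypotheses of the theorem, for an absolute constant $c>0$,
$$m^*\asymp\begin{cases}(t\rho/n)^{1/3},&(d+t)\mathcal L^3\le c\,n/\rho,\\ 1,&d+t\ge n/\rho.\end{cases}$$
Throughout the first range, maintaining the rank requires the same margin, up to constants, as monitoring a single variance.

## 6 Discussion

The effective rank and the number of boundary modes play different roles. The effective rank determines the width of the band within which the pilot cannot classify a mode. The number of modes in that band determines the final resolution. When $\Lambda\asymp\lambda_c$, Theorem 5.2 locates the necessary band width up to the factor $\mathcal L$. We do not determine whether that factor is needed.

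The improvement has costs. Algorithm 1 replaces the ALRD polar update and stores a window of data, so it does not keep an $O(pr)$ state. Its constants are large and have not been tuned experimentally. Optimality is proved for the rank margin in the slow-drift range of Theorem 5.2, and it is not claimed for the orientation bound.

## 7 Conclusion

The dimension of a drifting representation can be maintained at a margin far below the error in its covariance. A multiscale correction on the boundary band attains the minimax margin, excludes erroneous jumps, and recovers from any initial state. As long as few modes lie in that band, the effective rank has no influence on the order of the margin.

## A Proofs

### A.1 Proof of the reduction to the boundary band

Besides Weyl's inequality, we use two results about symmetric matrices $A,A'$.

- **Ostrowski (1959).** For invertible $M$, $\lambda_i(M^\top AM)=c_i\lambda_i(A)$ for some $c_i\in[\sigma_{\min}(M)^2,\sigma_{\max}(M)^2]$.
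- **Davis–Kahan (Yu et al., 2015, Theorem 2).** Leading rank-$r$ projectors of $A$ and $A'$ are within chordal distance $2\sqrt r\,\|A-A'\|/(\lambda_r(A)-\lambda_{r+1}(A))$.

Put $\theta=\bar\varepsilon/g\le1/20$. In the pilot eigenbasis, with the band first, write $\widetilde\Sigma-\lambda_cI=\operatorname{diag}(A_0,A_1)$, so that $\|A_1^{-1}\|\le1/g$. Partition $E$ accordingly. Either block may be empty. The Neumann series gives
$$T=E_{00}-E_{01}(A_1+E_{11})^{-1}E_{10},\qquad\|T_j\|\le\bar\varepsilon\theta^{j-1}. \tag{11}$$
Define $A=\Sigma-\lambda_cI$ and $A^\circ=\operatorname{diag}(A_0+T,A_1)$. By hypothesis, $\|\check\Sigma-\lambda_cI-A^\circ\|\le h$.

**A congruence near the identity.** Define $R=(I+A_1^{-1}E_{11})^{1/2}$ by the binomial series. Then $\|R-I\|\le1-\sqrt{1-\theta}\le\theta$. Term by term, $R^\top A_1=A_1R$, and hence $R^\top A_1R=A_1+E_{11}$. With $K=(A_1+E_{11})^{-1}E_{10}$, block multiplication gives
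$$A=M^\top A^\circ M,\qquad M=\begin{pmatrix}I&0\\RK&R\end{pmatrix}.$$
Since $\|K\|\le\theta/(1-\theta)$, we have $\|M-I\|\le3\theta$ and $\|M^{-1}-I\|\le4\theta$. Ostrowski's theorem yields
$$\lambda_i(A^\circ)=c_i(\lambda_i-\lambda_c),\qquad c_i\in[(1-4\theta)^2,(1+4\theta)^2]\subset[\tfrac12,\tfrac32]. \tag{12}$$
Weyl's inequality now proves (5).

**Orientation.** Write $r=r^*$. By (12), $A^\circ$ has exactly $r$ positive eigenvalues, and its gap at $r$ is at least $\omega/2$. Let $P^\circ$ be its positive spectral projector.

We compare $P^\circ$ with $P^*$ by the multiplicative perturbation argument of Li (1998). Suppose $Ax=ax$ with $a>0$ and $A^\circ y=-a'y$ with $a'\ge0$. The identity $AM^{-1}=M^\top A^\circ$ gives
$$(a+a')\,x^\top y=-a\,x^\top(M^{-1}-I)y-a'\,x^\top(M-I)^\top y.$$
Thus $|x^\top y|\le|x^\top(M^{-1}-I)y|+|x^\top(M-I)^\top y|$. Take the Euclidean norm over orthonormal eigenbases of the two spaces, the first of which has dimension $r$. This gives
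$$\operatorname{dist}(P^*,P^\circ)=\|P^*(I-P^\circ)\|_F\le7\theta\sqrt r.$$
Davis–Kahan gives $\operatorname{dist}(P^\circ,\check P)\le4\sqrt r\,h/\omega$, which proves (6) when $g\ge\omega$. When $g<\omega$, (11) gives $\|\check\Sigma-\Sigma\|\le3\bar\varepsilon+h$, and Davis–Kahan applied to $\Sigma$ and $\check\Sigma$ proves (6). ∎

### A.2 Concentration with unequal covariances

For a random matrix $Y$, write $\|Y\|_t=(\mathbb E\|Y\|^t)^{1/t}$. Markov's inequality gives $\|Y\|\le e\|Y\|_t$ with probability at least $1-e^{-t}$. The next proof adapts the variational method of Zhivotovskiy (2024) to unequal covariances.

**Lemma A.1.** *Let $x_i\sim\mathcal N(0,\Omega_i)$, $i\le u$, be independent, with $\|\Omega_i\|\le1$ and $\operatorname{tr}\Omega_i\le\tau$. If $1\le t\le\tau\le u$, then*
$$\Big\|\frac1u\sum_{i\le u}(x_ix_i^\top-\Omega_i)\Big\|_t\le C_0\sqrt{\tau/u},\qquad C_0=257.$$

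*Proof.* Write $Q=\sum_i(x_ix_i^\top-\Omega_i)$, $|\phi|_i^2=\phi^\top\Omega_i\phi$ and $\pi=\mathcal N(0,\tau^{-1}I)$. By Gaussian concentration and a union bound, the symmetric set
$$B=\Big\{\xi:\max_i|\xi|_i\le1+\sqrt{2\log(2u)/\tau}\Big\}$$
has $\pi(B)\ge1/2$. For a unit vector $y$, let $\pi_y$ be the law of $y+\xi$ with $\xi\sim\pi(\cdot\mid B)$. By symmetry of $B$, it has mean $y$ and satisfies
$$\mathrm{KL}(\pi_y\|\pi)\le\tau/2+\log2,\qquad\mathbb E_{\pi_y}|\phi|_i^2\le3.$$
On its support, $|\phi|_i^2\le8+4\log(2u)/\tau\le16\sqrt{u/\tau}$, because $\log(2u)\le2\sqrt u$. So every $\pi_y$ is supported in $B'=\{\phi:\max_i|\phi|_i^2\le16\sqrt{u/\tau}\}$.

For fixed $\phi,\psi$, the variable $\phi^\top(x_ix_i^\top-\Omega_i)\psi$ has the law of $a_+(\xi_+^2-1)+a_-(\xi_-^2-1)$. Here $\xi_\pm$ are independent standard normals and $a_\pm=(\phi^\top\Omega_i\psi\pm|\phi|_i|\psi|_i)/2$, so $a_+^2+a_-^2\le|\phi|_i^2|\psi|_i^2$. Also $\log\mathbb Ee^{a(\xi_+^2-1)}\le2a^2$ for $|a|\le1/4$. With $\eta=\sqrt{\tau/u}/64$, it follows that
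$$\mathcal Z=\int_{B'\times B'}\exp\Big(\eta\,\phi^\top Q\psi-2\eta^2\sum_i|\phi|_i^2|\psi|_i^2\Big)\,d\pi(\phi)\,d\pi(\psi)$$
satisfies $\mathbb E\mathcal Z\le1$.

Change measure to $\pi_y\otimes\pi_{y'}$, apply Jensen's inequality, and take the supremum over unit $y,y'$. We obtain
$$\eta\|Q\|\le18\eta^2u+\tau+2\log2+\log_+\mathcal Z.$$
Since $\Pr(\log\mathcal Z>a)\le e^{-a}$, we have $\|\log_+\mathcal Z\|_t\le t\le\tau$. Hence $\|Q/u\|_t\le18\eta+4\tau/(\eta u)\le257\sqrt{\tau/u}$. ∎

Now let $(x_i,y_i)$ be independent, centered, jointly Gaussian pairs whose components each satisfy the covariance bounds of the lemma. Applying it to the stacked vectors $(x_i,y_i)/\sqrt2$ gives
$$\Big\|\frac1u\sum_{i\le u}(x_iy_i^\top-\mathbb Ex_iy_i^\top)\Big\|_t\le2C_0\sqrt{\tau/u}. \tag{13}$$

### A.3 Proof of multiscale accuracy

Set
$$C_1=2eC_0+1,\quad C_2=8C_0+C_1+5,\quad C_g=16eC_2,\quad C_h=16e^2C_2+14+2C_1.$$

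**Step 1: the windows.** The function $x/\mu(x)^2=\min\{H,(x/\nu^2)^{1/3}\}$ is nondecreasing. Therefore
$$w\le W\le H,\qquad\nu W\le\varepsilon,\qquad\nu w\le z,\qquad4^Lw\le W<4^{L+1}w. \tag{14}$$
Equation (3) also gives $(\bar v/v)^{1/3}\le\varepsilon/z\le(\bar v/v)^{1/2}$. The first inequality implies $W/w=(\bar v/v)(z/\varepsilon)^2\le\varepsilon/z$. The second, with $v\ge\lambda_c^2t$, implies $\varepsilon/z\le\sqrt{2d}\,\Lambda/\lambda_c$. Consequently
$$0\le L\le J\le\mathcal L,\qquad J\varepsilon/g\le1/C_g. \tag{15}$$

**Step 2: the pilot and the remainder.** At an active block, $W\ge4(d+t)$. The pilot thus uses at least $W/4\ge d+t$ observations. Its bias is at most $\nu W\le\varepsilon$. Lemma A.1, applied to $X_i/\sqrt\Lambda$ with $\tau=d+t$, gives $\|E\|\le C_1\varepsilon\le g/20$ with probability at least $1-e^{-t}$.

Condition on such a pilot for the rest of the proof. The matrices $U,G$ and all quantities in (8) are now fixed, and the even observations keep their original joint law. By (11),
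$$\sum_{j>J}\|T_j\|\le2C_1\varepsilon4^{-J}\le2C_1z. \tag{16}$$
This finishes the proof if $J=0$, and there is nothing to estimate if $\widehat\kappa=0$.

Otherwise $v=\sigma^2q$ with $q=\widehat\kappa+t$. Since $\sigma\ge2\varepsilon$,
$$w=q\sigma^2/z^2\ge4q\cdot16^{J-1}\ge4Jq.$$
For $j\le J$ and $\ell\le L$, the number $u$ of observations in $S_{a,\ell}$ therefore satisfies
$$u\ge\Big\lfloor\frac{4^{-\ell}W}{2j}\Big\rfloor\ge\frac{4^{-\ell}W}{4j}\ge q. \tag{17}$$

**Step 3: the bias.** Fix $j\le J$. Write $\bar D_{a,\ell}=\mathbb ED_{a,\ell}$ for $\ell\le L$, and define $\bar D_{a,L+1}=\Sigma-\mathbb ES_{a,L}$. Then $\sum_{\ell=0}^{L+1}\bar D_{a,\ell}=E$ for every $a$. By (2), $\|\mathbb ES_{a,\ell}-\Sigma\|\le\nu W4^{-\ell}$. Together with (14), this gives
$$\|\bar D_{a,\ell}\|\le C_2\varepsilon4^{-\ell}\quad(\ell\ge0),\qquad\|\bar D_{a,\ell}\|\le5\nu W4^{-\ell}\le5z\,4^{L+1-\ell}\quad(\ell\ge1). \tag{18}$$
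The folds are independent, so expectations of products factor. With $|\boldsymbol\ell|=\sum_a\ell_a$,
$$T_j-\mathbb E\widehat T_j=\sum_{\substack{\boldsymbol\ell\in\{0,\dots,L+1\}^j\\|\boldsymbol\ell|>L}}U^\top\bar D_{1,\ell_1}G\cdots G\bar D_{j,\ell_j}U.$$
Each index in this sum has a positive coordinate. Use the second bound in (18) for one such coordinate and the first bound for the others. The corresponding term has norm at most $5z\,4^{L+1-|\boldsymbol\ell|}(C_2\varepsilon/g)^{j-1}$.

Fixing $j-1$ coordinates and summing a geometric series in the last gives $\sum_{|\boldsymbol\ell|>L}4^{L+1-|\boldsymbol\ell|}\le\frac43(L+2)^{j-1}$. Since $L+2\le3J$, (15) yields
$$\|T_j-\mathbb E\widehat T_j\|\le7z\,(3C_2J\varepsilon/g)^{j-1}\le7z\,2^{-(j-1)}. \tag{19}$$

**Step 4: one noisy factor.** Let $\Xi=S_{a,\ell}-\mathbb ES_{a,\ell}$, an average of $u\ge q$ terms. Let $Y,Y'$ be fixed $p\times\widehat\kappa$ matrices of norm at most one.

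First apply (13) with $\tau=\min\{q,d+t\}$ to
$$x_i=X_i\sqrt{\frac{\tau}{\Lambda(d+t)}},\qquad y_i=\frac{Y^\top X_i}{\sqrt\Lambda}.$$
Both covariances have norm at most one. Their traces are at most $\tau$ and $\min\{\widehat\kappa,d\}\le\tau$, respectively. Hence $\|\Xi Y\|_t\le2C_0\sqrt{\bar v/u}$.

Next let $F,F'\in\{UU^\top,gG\}$. Both choices satisfy $\|F\|\le1$ and $\|F(\widetilde\Sigma-\lambda_cI)F\|\le g$. For $i\le W$, we also have $\|\Gamma_i-\widetilde\Sigma\|\le(C_1+1)\varepsilon\le g$. Thus
$$\|F\Gamma_iF\|\le\min\{\Lambda,\lambda_c+2g\}=\sigma.$$
Apply (13) with $\tau=q$ to the $\widehat\kappa$-dimensional vectors $Y'^\top F'X_i/\sqrt\sigma$ and $Y^\top FX_i/\sqrt\sigma$. This gives $\|Y'^\top F'\Xi FY\|_t\le2C_0\sqrt{v/u}$.

The centered increment $\Xi_{a,\ell}=D_{a,\ell}-\bar D_{a,\ell}$ is one such average or a difference of two. Use (17), (18), $\sqrt{\bar v/W}=\varepsilon$ and $\sqrt{v/W}\le2^{-L}z$. For all fixed $p\times\widehat\kappa$ matrices $Y,Y'$, we obtain
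$$\|D_{a,\ell}Y\|_t\le C_2\sqrt j\,2^\ell\varepsilon\,\|Y\|, \tag{20}$$
$$\|Y'^\top F'\Xi_{a,\ell}FY\|_t\le C_2\sqrt j\,2^{\ell-L}z\,\|Y\|\|Y'\|. \tag{21}$$

**Step 5: products.** Fix $\boldsymbol\ell$ with $|\boldsymbol\ell|\le L$, and abbreviate $D_a=D_{a,\ell_a}$, with $\bar D_a$ and $\Xi_a$ defined likewise. The centered product telescopes as
$$\sum_{a=1}^jU^\top\bar D_1G\cdots\bar D_{a-1}G\ \Xi_a\ GD_{a+1}\cdots GD_jU.$$
Each neighbor of $\Xi_a$ is either $G=g^{-1}(gG)$ or an end factor $U=(UU^\top)U$. We may therefore condition on folds $a+1,\dots,j$ and apply (21). Then apply (20) to folds $a+1,\dots,j$ in that order, each time conditioning on the later folds. Bound the deterministic factors on the left by (18). Each of the $j$ summands has $\|\cdot\|_t$ norm at most
$$(C_2\sqrt j)^j\,2^{|\boldsymbol\ell|-L}\,z\,(\varepsilon/g)^{j-1}.$$

The number of indices with $|\boldsymbol\ell|=l\le L$ is $\binom{l+j-1}{j-1}\le(2J)^{j-1}/(j-1)!$. Moreover, $\sum_{l\le L}2^{l-L}\le2$ and
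$$\frac{j\cdot j^{j/2}}{(j-1)!}=\frac{j^2j^{j/2}}{j!}\le(4e)^j.$$
Minkowski's inequality and (15) give
$$\|\widehat T_j-\mathbb E\widehat T_j\|_t\le8eC_2z\,(8eC_2J\varepsilon/g)^{j-1}\le8eC_2z\,2^{-(j-1)}.$$
Sum over $j$, which requires no independence between orders. By Markov's inequality, the total centered error is at most $16e^2C_2z$ with conditional probability at least $1-e^{-t}$.

Adding (16) and the sum of (19) gives $\|\sum_j\widehat T_j-T\|\le C_hz$. Since $T$ is symmetric, symmetrization cannot increase this error. ∎

### A.4 Jumps and proof of Theorem 4.2

Since $2Ne^{-t}=\delta$, Proposition 4.1 holds at all active blocks with probability at least $1-\delta$. Work on this event. Weyl's inequality gives $\widehat\kappa\le\kappa_k$, so $z\le\zeta_k$. Theorem 3.1 applies with $\bar\varepsilon=C_1\varepsilon_k$ and $h=C_hz\le C_h\zeta_k$.

By (5), $\lambda_i\le\lambda_c$ implies $\check\lambda_i\le\lambda_c+h$, and $\lambda_i>\lambda_c$ implies $\check\lambda_i>\lambda_c-h$. A birth therefore occurs only at a rank below $r_k^*$, and a death only at a rank above it. The number of jumps at block $k$ is
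$$|r_{k-1}-r_k^*|-|r_k-r_k^*|.$$
For $k\ge2$, bound the first term by $|r_{k-1}-r_{k-1}^*|+|r_k^*-r_{k-1}^*|$. Summing proves conclusion 1.

If $\lambda_i>\lambda_c+4h$, then (5) gives $\check\lambda_i>\lambda_c+h$, so $r_k\ge i$. If $\lambda_i<\lambda_c-4h$, then $\check\lambda_i<\lambda_c-h$, so $r_k<i$. This proves conclusion 2. Conclusion 3 follows from (6). ∎

**Unknown drift.** We use the interval-intersection rule of Goldenshluger & Nemirovski (1997). Put $a_+=\lceil\log_2(\Lambda(nN)^{3/2}/\lambda_c)\rceil$. For $a=0,\dots,a_+$, run a copy of the estimator with $H_k=nk$, speed $\nu_a=2^{-a}\Lambda$ and failure probability $\delta/(a_++1)$. An active copy returns the interval
$$\big[\#\{i:\check\lambda_i>\lambda_c+h\},\ \#\{i:\check\lambda_i\ge\lambda_c-h\}\big],$$
and an inactive copy returns $[0,p]$. Intersect these intervals in order of increasing $a$, stopping before the intersection becomes empty. Output the point of the intersection nearest the previous rank.

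We may assume $\rho\le\Lambda$. Let $a^*$ be the last index with $\nu_{a^*}\ge\rho/n$. The proof above uses drift only through (2). Hence, with probability at least $1-\delta$, every interval with $a\le a^*$ contains $r_k^*$ at every block. The final intersection then lies inside the interval of copy $a^*$. That interval equals $\{r_k^*\}$ whenever this copy is active and its condition $m_k>C\zeta_k$ holds.

Finally, either $\nu_{a^*}\le2\rho/n$, or $\nu_{a^*}\le\lambda_c(nN)^{-3/2}$. In the second case the sampling term dominates (3) for all $v\ge\lambda_c^2$. The rate function of copy $a^*$ is therefore within a factor $2^{1/3}$ of the one with $\nu=\rho/n$.

### A.5 Proof of the minimax margin

The hypotheses give $\rho\le\bar m_\kappa\le\bar m_d\le\varepsilon_\infty$ and $(H_k,\nu)=(nk,\rho/n)$.

**Upper bounds.** For $k>N/2$ we have $k\ge\varepsilon_\infty/\rho$, so $\mu_k(v)=(v\rho/n)^{1/3}$ for all $v\le\bar v$. Run Algorithm 1 with $g_k=\max\{g,C_g\mathcal L\varepsilon_k\}$.

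In part 1, these blocks are active, with $g_k=g$, $\sigma_k\le2\lambda_c$ and $\kappa_k\le\kappa$. Hence $\zeta_k\le4^{1/3}\bar m_\kappa$, and Theorem 4.2 applies. In part 2, use $\zeta_k\le\varepsilon_\infty$ if $\varepsilon_\infty\le\Lambda/2$. Otherwise use $m^*\le\Lambda$, which holds because $m_k\le\Lambda$ always.

**The hard paths.** Take $j=\kappa$ in part 1 and $j=d$ in part 2. Set
$$m=\min\{\bar m_j,\lambda_c\}/12,\qquad\ell=\lceil2m/\rho\rceil,\qquad K=\lfloor N/(4\ell)\rfloor.$$
In part 1, $\bar m_\kappa\le\varepsilon_\infty\le\lambda_c$, so $m=\bar m_\kappa/12$. It suffices to show that no rule resolves $m$. The hypotheses imply $N\ge256$, $\ell\le2\bar m_j/\rho\le\sqrt N/8$ and $K\ge\sqrt N$.

All paths below vanish outside the first $j$ coordinates. The null path is $\Sigma_k=(\lambda_c-m)I_j$. For $1\le a\le K$ and $x\in\{\pm j^{-1/2}\}^j$, put $k_a=N-(2a-1)\ell$ and
$$\Sigma_k^{a,x}=(\lambda_c-m)I_j+2m\big(1-|k-k_a|/\ell\big)_+\,xx^\top.$$
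The perturbations for distinct $a$ occupy disjoint sets of blocks in $(N/2,N]$.

All these paths satisfy (1). In part 1, only the $\kappa$ nonzero eigenvalues can lie in the band, because $2g\le\lambda_c$. In part 2, only the moving eigenvalue can, because $2g\le m$. So the paths belong to $\mathcal C(\kappa,g)$.

The null path has rank zero and margin $m$ throughout. The path $(a,x)$ has rank one and margin $m$ at $k_a$. Let $\mathbb P_0$ be the null law and $\mathbb P_1$ the uniform mixture over $(a,x)$. If a rule resolves $m$, the event $\mathcal A=\{r_k\ne0\text{ for some }k>N/2\}$ satisfies
$$\mathbb P_0(\mathcal A)\le\delta,\qquad\mathbb P_1(\mathcal A)\ge1-\delta\ge3/4. \tag{22}$$

**The second moment.** For $i\in\mathbb Z$, let $\theta_i=2m(1-|i|/\ell)_+/(\lambda_c-m)\le2/11$. Since $\sum_i(1-|i|/\ell)_+^2\le\ell$,
$$S:=n\sum_i\theta_i^2\le\frac{5n\ell m^2}{\lambda_c^2}\le\frac{10(j+t)}{144}\le\frac{\max\{j,t\}}4.$$
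Consider the likelihood ratios of $\mathcal N(0,I+\theta xx^\top)$ and $\mathcal N(0,I+\theta x'x'^\top)$ with respect to $\mathcal N(0,I)$. Gaussian integration shows that their product has null expectation $(1-\theta^2\langle x,x'\rangle^2)^{-1/2}$. Likelihood ratios for distinct $a$ are independent under $\mathbb P_0$. Using $(1-y)^{-1/2}\le e^y$ on $[0,1/2]$, we obtain
$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\le1-\frac1K+\frac1K\,\mathbb E_{x,x'}e^{S\langle x,x'\rangle^2},$$
where $x,x'$ are independent and uniform.

Suppose first that $S\le j/4$. We have $\mathbb Ee^{y\langle x,x'\rangle}\le e^{y^2/(2j)}$. Averaging over $y\sim\mathcal N(0,2S)$ gives
$$\mathbb Ee^{S\langle x,x'\rangle^2}\le(1-2S/j)^{-1/2}\le\sqrt2.$$
Otherwise $S\le t/4$, and
$$\mathbb Ee^{S\langle x,x'\rangle^2}\le(2N/\delta)^{1/4}\le\frac{\sqrt N}{4\delta}\le\frac K{4\delta},$$
using $N\ge256$ and $\delta\le1/4$.

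In both cases the second moment is at most $1/(2\delta)$. Cauchy–Schwarz then gives $\mathbb P_1(\mathcal A)\le1/\sqrt2<3/4$, contradicting (22). ∎
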